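\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dep}{dep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fsu}{\mathfrak{su}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
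\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}

\title{\textbf{Hamiltonian engineering via pulses: two-sided time estimates for individual targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the minimal time in which an $n$-level system with a drift and ideal pulses produces a prescribed evolution $e^{-iK}$ to arbitrary accuracy. We assume that every traceless Hamiltonian commuting with the pulse group lies in the Lie algebra of that group. This covers all pulse groups capable of universal decoupling, as well as a generic single control. For every drift and every target with $\|K\|\le 1$, we determine the minimal time up to factors that are polynomial in $n$ and independent of the drift and the target. The answer is read off from a one-parameter family of ellipsoids, each defined by one linear equation. Without the assumption on the pulse group, no estimate of this kind that is even in $K$ can hold. For a generic single control, and for qubit networks with local pulses and pair couplings, we treat all target gates, provided the coupling graph is connected. In these two cases we show that bounds of Lieb--Robinson type characterize the minimal time, again up to factors polynomial in $n$ (and up to a global phase for networks).
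\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the control system
\begin{equation}
\label{eq:system}
i\dot U=\Big(H_0+\sum_{j=1}^m u_jH_j\Big)U,\qquad U(0)=I,
\end{equation}
on $SU(n)$, $n\ge 2$, with no bound on the controls $u_j$. Strong short controls act as instantaneous pulses. They form the \emph{pulse group} $G$, the smallest closed connected subgroup whose Lie algebra $\fg$ contains $H_1,\dots,H_m$. Beschastnyi, Patel and Tinoco~\cite{BPT} study the effective Hamiltonians obtained by interleaving pulses with the drift. These form the set $\conv(\Ad_GH_0)+\fg$, whose first summand they call the orbitope of effective Hamiltonians.

The orbitope describes what can be produced at a positive constant rate. Many useful Hamiltonians lie outside its linear span, even after $\fg$ is added. In a qubit network, for example, all three-body terms and all couplings between non-adjacent qubits lie outside. As remarked in~\cite{BPT}, the corresponding gates are usually still reachable, but the orbitope does not tell us their cost. We therefore ask:
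\begin{center}
\textit{Given the drift and the pulses, how long does it take to generate a given Hamiltonian?}
\end{center}

Exact answers are known when $SU(n)/G$ is a symmetric space~\cite{KBG} and for some small systems~\cite{KGB}. For a single control, upper bounds on the time needed for the \emph{worst} target are given in~\cite{AC} and, under weaker assumptions, in~\cite{Cham}. A lower bound on the worst-case time follows from the distance to uncontrollability~\cite{BBZ}. For individual targets there are lower bounds based on symmetries~\cite{WB,LWB}, on short-time expansions~\cite{Poggi} and on hierarchies of convex relaxations~\cite{NG}. The symmetry bounds can be far from sharp. For a fixed controllable system they are $O(\varepsilon)$ on the target $e^{-i\varepsilon K}$, while the true time can be a fractional power of $\varepsilon$.

These fractional powers come from iterated commutators. The subspaces accessible at each order of the Magnus expansion are computed in~\cite{CC}. The ball--box theorems of sub-Riemannian geometry~\cite{NSW,Jean} turn commutators into two-sided estimates, and they are the closest precedent for our result. They concern short times, they compare frames chosen from exponentially many brackets, and they give no polynomial control of the constants in terms of the dimension. Estimates that hold at all scales, uniformly in the metric, were obtained for $SU(2)$ in~\cite{EGS}. We give a single formula that accounts both for deep commutators and for weak couplings, with constants polynomial in $n$.

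Let us fix the setting. As in~\cite{BPT}, $\fsu(n)$ denotes the traceless Hermitian matrices with the bracket $[X,Y]=-i(XY-YX)$, so that $\Ad_{e^{-isX}}=e^{s\ad X}$. We write $\langle X,Y\rangle=\Tr(XY)$ and $|X|$ for the associated norm. The operator norm is $\|\cdot\|$, and the Hilbert--Schmidt norm of a linear map is $\|\cdot\|_\HS$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ if $a\le Cn^Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{definition}
Let $\cR_t$ be the closure of the set of products
\begin{equation}
\label{eq:word}
g_ke^{-it_kH_0}g_{k-1}\cdots g_1e^{-it_1H_0}g_0,\qquad g_j\in G,
\end{equation}
with $t_j\ge0$ and $\sum t_j\le t$. The \emph{minimal time} of $U\in SU(n)$ is $\tau(U)=\inf\{t:U\in\cR_t\}\in[0,\infty]$.
\end{definition}

Let $V_0\subset\fsu(n)$ be the subspace fixed by $\Ad_G$, and let $\pi_0$ be the orthogonal projection onto it. Our assumption on the pulses is
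\begin{equation}
\label{eq:hyp}
V_0\subset\fg.
\end{equation}
It holds when $V_0=\{0\}$, which is the condition for universal decoupling recovered in~\cite{BPT}. It also holds when $G$ contains a maximal torus of $SU(n)$. The system need not be controllable.

Put $A=\ad H_0$, and let $P$ be the orthogonal projection of $\fsu(n)$ onto $\fg$. For a symmetric linear map $Q$ of $\fsu(n)$ set
$$
DQ=AQ-QA,\qquad \Pi Q=\int_G\Ad_g\,Q\,\Ad_g^{-1}\,dg,\qquad \cL Q=\Pi D^2Q,
$$
where $dg$ is the Haar probability measure. We call $Q$ \emph{invariant} if $\Pi Q=Q$. For each $T>0$ the linear equation
\begin{equation}
\label{eq:resolvent}
\Sigma_T-T^2\cL\Sigma_T=P
\end{equation}
has a unique invariant solution. We will see that $\Sigma_T$ is positive semidefinite and that its range is the Lie algebra $\fl$ generated by $H_0$ and $\fg$.

\begin{definition}
Put $|K|_T=\langle K,\Sigma_T^{-1}K\rangle^{1/2}$ for $K\in\fl$, and $|K|_T=\infty$ otherwise. We call $\cE_T=\{K:|K|_T\le1\}$ the \emph{ellipsoid of effective Hamiltonians} at time scale $T$, and we set
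$$
\theta(K)=\inf_{T>0}\;T\,\big(1+|K|_T\big).
$$
\end{definition}

\begin{theorem}
\label{thm:main}
Assume $V_0\subset\fg$. Then for every drift $H_0$ and every $K\in\fsu(n)$ with $\|K\|\le1$,
$$
c\,n^{-6}\,\theta(K)\le\tau(e^{-iK})\le C\,n^{17}\,\theta(K).
$$
The upper bound holds without the restriction on $\|K\|$.
\end{theorem}

Thus, up to a polynomial factor, the optimization over all pulse sequences reduces to a minimization in one real variable. Each value of $T$ requires solving a linear system with fewer than $n^4$ unknowns. The entries of $H_0$ and $K$ may range over arbitrarily many orders of magnitude without affecting the constants. Proposition~\ref{prop:sharp} shows that, for estimates that are even in $K$, neither assumption~\eqref{eq:hyp} nor a polynomial loss can be avoided.

For two families of systems we obtain closed formulas that cover every gate. Given a finite set with symmetric rates $c_{xy}\ge0$, define the \emph{path weight}
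\begin{equation}
\label{eq:weight}
w_T(x,y)=\max_{x=x_0,x_1,\dots,x_r=y}\ \prod_{i=1}^r\min\{1,\,Tc_{x_{i-1}x_i}\},\qquad w_T(x,x)=1.
\end{equation}
The first family has $m=1$ and a generic $H_1$, meaning that the only rational linear relations among its eigenvalues are multiples of $\Tr H_1=0$. In an eigenbasis of $H_1$, the pulse group is then the diagonal torus.

\begin{theorem}
\label{thm:torus}
Let $G$ be the diagonal torus of $SU(n)$. Put $c_{jk}=|(H_0)_{jk}|$ for $j\ne k$, and assume that the graph of nonzero rates is connected. Then for every $U\in SU(n)$,
$$
\tau(U)\asymp\inf\{T>0:\ |U_{jk}|\le w_T(j,k)\text{ for all }j,k\}.
$$
\end{theorem}

The second family consists of networks of $N\ge2$ qubits, so $n=2^N$, with $X$ and $Y$ controls on each qubit. The drift is a sum of single-qubit terms and arbitrary pair couplings. Let $J_{kl}$ be the Euclidean norm of the nine Pauli coefficients that couple the qubits $k$ and $l$. For a nonempty set $S$ of qubits, let $P_S$ project onto the span $V_S$ of the Pauli strings with support exactly $S$. If two nonempty sets $S,S'$ differ by exactly one qubit $k$, put $c_{SS'}=\max_{l\in S\cap S'}J_{kl}$. All other rates are zero.

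\begin{theorem}
\label{thm:network}
Assume that the graph of nonzero couplings $J_{kl}$ is connected. Then for every $U\in SU(2^N)$,
$$
\min_{\zeta^n=1}\tau(\zeta U)\asymp\inf\{T>0:\ \|P_{S'}\Ad_UP_S\|\le w_T(S,S')\text{ for all }S,S'\}.
$$
\end{theorem}

In both theorems the lower bound on the time is an estimate of Lieb--Robinson type~\cite{LR,CL}, proved in a standard way. The new part is the converse: a gate that obeys these bounds at time $T$ can be produced in time $\lesssim T$.

For the networks with identical couplings considered in~\cite{BPT}, we obtain the cost of every many-body or long-distance Hamiltonian. Let $s(S)$ be the least number of vertices in a connected subgraph of the coupling graph that contains $S$, and put $\dep(S)=2s(S)-|S|-1$.

\begin{corollary}
\label{cor:identical}
Suppose that $J_{kl}=J>0$ on the edges of a connected graph and $J_{kl}=0$ elsewhere. Then for $K\in\fsu(2^N)$ with $\|K\|\le1$,
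$$
\tau(e^{-iK})\asymp\frac1J\max_{|S|\ge2}\Big(\frac{|P_SK|}{\sqrt n}\Big)^{1/\dep(S)}.
$$
\end{corollary}

For instance, if the qubits $j$ and $k$ are at distance $r$ and $0<\varepsilon\le1$, then $e^{-i\varepsilon Z_jZ_k}$ takes time $\asymp\varepsilon^{1/(2r-1)}/J$. For a single Pauli string on consecutive qubits, the exponent agrees with that of the constructions in~\cite{KGB,CBC}.

\begin{remark}
The losses are polynomial in the Hilbert space dimension, hence exponential in the number of qubits. The results describe how the time depends on the drift and on the target, and they give no lower bounds on circuit complexity. We have not optimized the exponents. We also do not bound the number of pulses or give an efficient procedure for finding them.
\end{remark}

In Section~\ref{sec:ellipsoid} we show that the drift deforms $\cE_T$ slowly, and that $\cE_T$ is almost the smallest such ellipsoid around the unit ball of $\fg$. Section~\ref{sec:time} derives the lower bound from the first fact and the upper bound from the second. Section~\ref{sec:applications} treats the two families. Three auxiliary lemmas are proved in the appendix.

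\section{Pulse group and the ellipsoid of effective Hamiltonians}
\label{sec:ellipsoid}

We assume~\eqref{eq:hyp} from now on, except in the first part of Proposition~\ref{prop:sharp}.

Let $\fl'$ be the smallest subspace that contains $\fg$ and is preserved by $A$ and $\Ad_G$. It is an ideal of $\fl$. Moreover,
\begin{equation}
\label{eq:normalizer}
[K,\fg]\subset\fl'\quad\Longrightarrow\quad K\in\fl'.
\end{equation}
Indeed, the component of $K$ orthogonal to $\fl'$ then commutes with $\fg$. So it lies in $V_0\subset\fl'$ and must vanish. Taking $K=H_0$ gives $\fl'=\fl$. We put $d=\dim\fl$, so that $1\le d<n^2$.

\begin{lemma}
\label{lem:positive}
Equation~\eqref{eq:resolvent} has a unique invariant solution. This solution is positive semidefinite and has range $\fl$.
\end{lemma}

\begin{proof}
For the Hilbert--Schmidt product, $D$ is skew-symmetric and $\Pi$ is an orthogonal projection. Hence $\cL\le0$ on invariant maps, which gives existence and uniqueness. Invariant maps supported on $\fl$ form a subspace that contains $P$ and is preserved by $\cL$. So the range of $\Sigma_T$ lies in $\fl$.

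With $A_g=\Ad_gA\Ad_g^{-1}$, every invariant $Q$ satisfies
$$
\cL Q=\int_G\big(A_g^2Q-2A_gQA_g+QA_g^2\big)\,dg.
$$
Let $\lambda$ be the smallest eigenvalue of $\Sigma_T$, and let $Y$ be a corresponding unit eigenvector. Since $\cL$ annihilates the identity, \eqref{eq:resolvent} gives
$$
\lambda=|PY|^2+2T^2\int_G\langle A_gY,(\Sigma_T-\lambda)A_gY\rangle\,dg\ge0.
$$
If $\Sigma_TY=0$, the same formula gives $PY=0$ and $\Sigma_TAY=0$. The kernel of $\Sigma_T$ is therefore orthogonal to $\fg$ and preserved by $A$ and $\Ad_G$. Its orthogonal complement thus contains $\fl'=\fl$.
\end{proof}

\begin{remark}
For small $T$ we have $\Sigma_T=P+T^2\cL P+O(T^4)$. The compression of $\cL P$ to $\fg^\perp$ equals that of $2\int_GA_gPA_g^{\top}dg$. Its range is the linear span of the orbitope $\conv(\Ad_GH_0)$ projected to $\fg^\perp$. So the first correction recovers the directions found in~\cite{BPT}.
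\end{remark}

From now on we restrict $A$, $P$ and $\Sigma_T$ to $\fl$. For an invariant positive definite map $Q$ of $\fl$ we write
$$
|Y|_Q=\langle Y,Q^{-1}Y\rangle^{1/2},\qquad A_Q=Q^{-1/2}AQ^{1/2},\qquad \delta(Q)=\|A_Q+A_Q^\top\|_\HS.
$$
Note that $A_Q+A_Q^\top=Q^{-1/2}(DQ)Q^{-1/2}$. Pulses preserve $|\cdot|_Q$, and $e^{sA}$ expands it by at most $e^{|s|\delta(Q)/2}$. Consequently
\begin{equation}
\label{eq:expgrowth}
|\Ad_UY|_Q\le e^{t\delta(Q)/2}\,|Y|_Q\qquad\text{for }U\in\cR_t.
\end{equation}

The next identity is a matrix analogue of the logarithmic gradient estimate for positive supersolutions of elliptic equations~\cite{Moser}.

\begin{lemma}
\label{lem:identity}
For every $T>0$,
$$
\Tr(\Sigma_T^{-1}P)+T^2\delta(\Sigma_T)^2=d.
$$
In particular, $\delta(\Sigma_T)\le\sqrt d/T$, and $|X|_T\le\sqrt d\,|X|$ for $X\in\fg$.
\end{lemma}

\begin{proof}
For invariant $Q>0$ we have $D(Q^{-1})=-Q^{-1}(DQ)Q^{-1}$. Hence
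$$
\Tr(Q^{-1}\cL Q)=\Tr(Q^{-1}D^2Q)=-\Tr\big(D(Q^{-1})\,DQ\big)=\delta(Q)^2.
$$
Now multiply~\eqref{eq:resolvent} by $\Sigma_T^{-1}$ and take the trace.
\end{proof}

To show that $\Sigma_T$ is almost minimal, we use a weighted resolvent estimate in the manner of Combes and Thomas~\cite{CT}.

\begin{lemma}
\label{lem:minimal}
Let $Q>0$ be invariant. Suppose that $\|A_Q+A_Q^\top\|\le1/(2T)$ and that $P\le\mu Q$ for a number $\mu>0$. Then $\Sigma_T\le\frac43\sqrt d\,\mu\,Q$.
\end{lemma}

\begin{proof}
Put $M=Q^{-1/2}\Sigma_TQ^{-1/2}$, and define $\widetilde DZ=A_QZ+ZA_Q^\top$. Since $Q$ is invariant, \eqref{eq:resolvent} becomes
$$
M-T^2\Pi\widetilde D^2M=Q^{-1/2}PQ^{-1/2}.
$$
Split $\widetilde D=D_++D_-$ into its symmetric and skew-symmetric parts. The operator norm of $D_+$ is at most $\|A_Q+A_Q^\top\|$, so
$$
\Tr(M\widetilde D^2M)=\|D_+M\|_\HS^2-\|D_-M\|_\HS^2\le\frac{\|M\|_\HS^2}{4T^2}.
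$$
Pairing the equation with the invariant map $M$ gives $\frac34\|M\|_\HS\le\|Q^{-1/2}PQ^{-1/2}\|_\HS\le\sqrt d\,\mu$.
\end{proof}

We will also need to run the drift backwards. Let $\widehat G$ be the group of all products~\eqref{eq:word} with \emph{real} $t_j$. For $U\in\widehat G$, let $\ell(U)$ be the infimum of $\sum|t_j|$ over all such representations of $U$. Both $\ell$ and $\tau$ are subadditive, and $\ell(U^{-1})=\ell(U)$. Inequality~\eqref{eq:expgrowth} also holds for $U\in\widehat G$, with $\ell(U)$ in place of $t$.

\begin{lemma}
\label{lem:reverse}
For $U\in\widehat G$ we have $\tau(U)\le d\,\ell(U)$.
\end{lemma}

\begin{proof}
Put $H'=H_0-\pi_0H_0$. The orbitope $O=\conv(\Ad_GH')$ lies in $\fl\cap V_0^\perp$. Its centroid, taken in its affine hull, is fixed by $G$ and hence equals $0$. By a theorem of Minkowski~\cite{BF}, a $k$-dimensional convex body $O$ with centroid $0$ satisfies $-O\subset kO$. Therefore $-H'/d\in O$. Since $\pi_0H_0\in\fg$, it follows that $-H_0/d\in\conv(\Ad_GH_0)+\fg$. The Trotter formula now gives $e^{isH_0}\in\cR_{ds}$ for all $s\ge0$.
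\end{proof}

Since $\Ad_U$ is orthogonal, the exponential growth allowed by~\eqref{eq:expgrowth} cannot last. The following lemma, proved in the appendix, makes this quantitative.

\begin{lemma}
\label{lem:polygrowth}
For every invariant $Q>0$, every $U\in\widehat G$ and every $Y\in\fl$,
$$
|\Ad_UY|_Q\le2\big(1+\delta(Q)\ell(U)\big)^d\,|Y|_Q.
$$
\end{lemma}

\section{Minimal time}
\label{sec:time}

\subsection{The lower bound}

Inequality~\eqref{eq:expgrowth} controls the action of $e^{-iK}$, and we must deduce from it a bound on $K$. This takes two lemmas, both proved in the appendix. Let $\{X_a\}$ be an orthonormal basis of $\fg$, and let $\Omega=-\sum_a(\ad X_a)^2$ be the Casimir operator.

\begin{lemma}
\label{lem:casimir}
On $V_0^\perp$ we have $\Omega\ge n^{-3}$.
\end{lemma}

\begin{lemma}
\label{lem:log}
Let $W$ be a $k\times k$ complex matrix with spectrum in the arc $\{e^{i\varphi}:|\varphi|\le2\}$. If $\|W\|\le e^{1/(300k)}$, then the principal logarithm satisfies $\|\log W\|\le C$.
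\end{lemma}

\begin{lemma}
\label{lem:generator}
Let $Q>0$ be invariant with $\Tr(Q^{-1}P)\le d$, and let $K\in\fl$ satisfy $\|K\|\le1$. If $\Ad_{e^{-iK}}$ expands $|\cdot|_Q$ by at most $e^{1/(300d)}$, then $|K|_Q\le Cn^{5/2}$.
\end{lemma}

\begin{proof}
The spectrum of $\ad K$ lies in $i[-2,2]$. Applying Lemma~\ref{lem:log} to $Q^{-1/2}e^{\ad K}Q^{1/2}$ gives $|[K,Y]|_Q\le C|Y|_Q$ for all $Y\in\fl$. Since $Q$ commutes with each $\ad X_a$, Lemma~\ref{lem:casimir} yields
$$
n^{-3}|K-\pi_0K|_Q^2\le\langle K,Q^{-1}\Omega K\rangle=\sum_a|[K,X_a]|_Q^2\le C^2\Tr(Q^{-1}P)\le C^2d.
$$
Finally $\pi_0K\in\fg$, so $|\pi_0K|_Q^2\le\Tr(Q^{-1}P)\,|K|^2\le dn$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that $U=e^{-iK}\in\cR_t$ with $t>0$. Then $\Ad_U$ preserves $\fl$, and hence so does its principal logarithm $\ad K$. By~\eqref{eq:normalizer}, $K\in\fl$.

Take $T=150\,d^{3/2}t$. By Lemma~\ref{lem:identity} and~\eqref{eq:expgrowth}, Lemma~\ref{lem:generator} applies with $Q=\Sigma_T$. Therefore $\theta(K)\le T(1+Cn^{5/2})\le Cn^{11/2}t$.
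\end{proof}

\subsection{The upper bound}

Fix $T>0$ and put $\beta=1/(2(d+2)T)$. Our building blocks are conjugated pulses. For $X\in\fg$ and $U\in\widehat G$ we have
\begin{equation}
\label{eq:block}
\ell\big(e^{-is\Ad_UX}\big)=\ell\big(Ue^{-isX}U^{-1}\big)\le2\ell(U)\qquad\text{for all }s\in\R.
\end{equation}
We collect them in two convex bodies, which discount the cost of $U$ in different ways:
\begin{align*}
\cB&=\overline{\conv}\,\big\{e^{-\beta\ell(U)}\Ad_UX:\ U\in\widehat G,\ X\in\fg,\ |X|\le1\big\},\\
\cC&=\overline{\conv}\,\big\{e^{-\sqrt{\beta\ell(U)}}\Ad_UX:\ U\in\widehat G,\ X\in\fg,\ |X|\le1\big\}.
\end{align*}
Both are compact, symmetric and $G$-invariant, and both span $\fl'=\fl$. We call the vectors listed in the definition of $\cC$ its \emph{generators}, and we let $\nu$ be the norm on $\fl$ with unit ball $\cC$. Note that $|Y|\le\nu(Y)$.

The body $\cB$ is an instance of the Rota--Strang construction of almost invariant norms~\cite{RS}, and it serves for the comparison with $\cE_T$. The square root in $\cC$ is what makes $\nu$ compatible with the Lie bracket.

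\begin{lemma}
\label{lem:compare}
For $Y\in\fl$ we have $\nu(Y)\le7d^{5/4}|Y|_T$.
\end{lemma}

\begin{proof}
Let $Q=\frac1{\vol\cB}\int_\cB yy^\top dy$. This map is invariant and positive definite. Subadditivity of $\ell$ gives $e^{sA}\cB\subset e^{\beta|s|}\cB$. Since $e^{sA}$ preserves volume,
$$
e^{sA}Qe^{-sA}=\frac1{\vol\cB}\int_{e^{sA}\cB}yy^\top dy\le e^{(d+2)\beta|s|}Q.
$$
Taking one-sided derivatives at $s=0$, we get $\pm DQ\le Q/(2T)$. Equivalently, $\|A_Q+A_Q^\top\|\le1/(2T)$.

Let $h(z)=\max_{y\in\cB}\langle z,y\rangle$. We claim that
\begin{equation}
\label{eq:inertia}
\frac{h(z)^2}{16d^2}\le\langle z,Qz\rangle\le h(z)^2.
\end{equation}
The second inequality is clear. For the first, let the maximum be attained at $y_0$. The set $\frac1{2d}y_0+(1-\frac1{2d})\cB$ lies in $\cB$ and has at least half its volume. By symmetry, $\langle z,\cdot\rangle\ge h(z)/(2d)$ on at least half of this set, which proves the claim.

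Since $h(z)\ge|Pz|$, we obtain $P\le16d^2Q$. Lemma~\ref{lem:minimal} then gives $\Sigma_T\le22d^{5/2}Q$. Comparing support functions by means of~\eqref{eq:inertia}, we find $\cE_T\subset5d^{5/4}\cB$. Finally, $\sqrt u\le u+\frac14$ implies $\cB\subset e^{1/4}\cC$.
\end{proof}

\begin{lemma}
\label{lem:bracket}
For $Y,Z\in\fl$ we have $\nu([Y,Z])\le2\nu(Y)\nu(Z)$.
\end{lemma}

\begin{proof}
For $j=1,2$ let $Y_j=\Ad_{U_j}X_j$, where $X_j\in\fg$ and $|X_j|\le1$, and put $u_j=\beta\ell(U_j)$. By bilinearity it suffices to show that $\nu([Y_1,Y_2])\le2e^{\sqrt{u_1}+\sqrt{u_2}}$. By antisymmetry we may assume $u_1\le u_2$.

For every real $s$ we have $e^{s\ad Y_1}Y_2=\Ad_VX_2$, where $V=U_1e^{-isX_1}U_1^{-1}U_2$. Moreover,
$$
\beta\ell(V)\le2u_1+u_2\le(\sqrt{u_1}+\sqrt{u_2})^2.
$$
Let $\phi$ be a linear functional with $|\phi|\le\nu$. Then the function $f(s)=\phi(e^{s\ad Y_1}Y_2)$ is bounded by $e^{\sqrt{u_1}+\sqrt{u_2}}$ on the whole real line. It is a linear combination of exponentials $e^{i\omega s}$ with $|\omega|\le\|\ad Y_1\|\le2$. Bernstein's inequality~\cite[Chapter~11]{Boas} states that such a function satisfies $|f'(0)|\le2\sup_\R|f|$. Since $f'(0)=\phi([Y_1,Y_2])$, the lemma follows.
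\end{proof}

Although the discount in $\cC$ is weaker than exponential, it still dominates the polynomial growth in Lemma~\ref{lem:polygrowth}. Expensive generators are therefore redundant.

\begin{lemma}
\label{lem:truncate}
There is $R\le Cd^3\log^2(2d)\,T$ such that $\cC$ is the closed convex hull of its generators with $\ell(U)\le R$.
\end{lemma}

\begin{proof}
Put $u=\beta\ell(U)$. By Lemma~\ref{lem:identity}, $\delta(\Sigma_T)\ell(U)\le6d^{3/2}u$. Combining Lemmas~\ref{lem:compare}, \ref{lem:polygrowth} and~\ref{lem:identity}, we get
$$
\nu\big(e^{-\sqrt u}\Ad_UX\big)\le14\,d^{7/4}\,(1+6d^{3/2}u)^d\,e^{-\sqrt u}.
$$
For a suitable $C$, the right side is at most $\frac12$ whenever $u\ge u_0=Cd^2\log^2(2d)$. Set $R=u_0/\beta$. The generators with $\ell(U)>R$ lie in $\frac12\cC$, so deleting them does not change the support function.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
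We may assume $K\in\fl$. Among the generators with $\ell(U)\le R$, choose $Y_1,\dots,Y_d$ such that $|\det(Y_1,\dots,Y_d)|$ is at least half of its supremum. By Lemma~\ref{lem:truncate} they form a basis of $\fl$. By Cramer's rule and the same lemma, every $Y=\sum a_jY_j$ satisfies $|a_j|\le2\nu(Y)$. Define
$$
\Phi(Y)=e^{-ia_1Y_1}\cdots e^{-ia_dY_d}.
$$
By~\eqref{eq:block}, $\ell(\Phi(Y))\le2dR$ for every $Y$.

Lemma~\ref{lem:bracket} implies that the Baker--Campbell--Hausdorff series converges on a $\nu$-ball of absolute radius~\cite[Chapter~II, \S7]{Bourbaki}. On this ball, $e^{-iZ}e^{-iZ'}=e^{-i(Z+Z'+r)}$, where $r\in\fl$ depends continuously on $Z,Z'$ and $\nu(r)\le C\nu(Z)\nu(Z')$. We apply this $d-1$ times, using $\sum_j\nu(a_jY_j)\le2d\,\nu(Y)$. For $\nu(Y)\le c/d$ we obtain
$$
\Phi(Y)=e^{-i(Y+r(Y))},\qquad\nu(r(Y))\le Cd^2\nu(Y)^2,
$$
with $r$ continuous.

Let $\rho=c/d^2$ with $c$ small enough, and let $\nu(Z)\le\rho$. The map $Y\mapsto Z-r(Y)$ sends $2\rho\,\cC$ into itself, so by Brouwer's theorem it has a fixed point. At this point $\Phi(Y)=e^{-iZ}$. Hence $\ell(e^{-iZ})\le2dR$ whenever $\nu(Z)\le\rho$.

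Now write $e^{-iK}$ as a product of at most $1+\nu(K)/\rho$ equal factors of this kind. Lemmas~\ref{lem:reverse} and~\ref{lem:compare} give
$$
\tau(e^{-iK})\le2d^2R\Big(1+\frac{\nu(K)}\rho\Big)\le Cd^{33/4}\log^2(2d)\;T\,(1+|K|_T).
$$
It remains to use $d<n^2$ and to take the infimum over $T$.
\end{proof}

\subsection{The assumption and the polynomial loss}

The function $\theta$ is even, as is any estimate built from centrally symmetric sets. The next proposition shows what such estimates can achieve.

\begin{proposition}
\label{prop:sharp}
\begin{enumerate}
\item If $V_0\not\subset\fg$, then there is a drift for which no even function of $K$ is within constant factors of $\tau(e^{-iK})$ on the ball $\|K\|\le1$.
\item If $G$ is the diagonal torus, then there is a drift with the following property. Whenever $f$ is even and $f(K)\le\tau(e^{-iK})\le\Lambda f(K)$ for all $\|K\|\le1$, we have $\Lambda\ge n-1$.
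\end{enumerate}
\end{proposition}

\begin{proof}
We always have $\tau(e^{-i\varepsilon H_0})\le\varepsilon$. It therefore suffices to bound $\tau(e^{i\varepsilon H_0})$ from below for small $\varepsilon>0$.

For the first part, take $H_0\in V_0\setminus\fg$. Then $\cR_t=\{ge^{-isH_0}:g\in G,\ 0\le s\le t\}$. The set $\{s:e^{isH_0}\in G\}$ is a proper closed subgroup of $\R$, so it misses some interval $(0,s_0)$. Hence $\tau(e^{i\varepsilon H_0})\ge s_0-\varepsilon$.

For the second part we use the spectral argument for the cost of time reversal, cf.~\cite{JWB}. Let $H_0$ have zeros on the diagonal and ones elsewhere, so that its eigenvalues are $-1$ and $n-1$. Suppose that $e^{i\varepsilon H_0}\in\cR_t$ with $t\le n\varepsilon$. Expanding~\eqref{eq:word} gives $e^{i\varepsilon H_0}=g(I-itY+O(\varepsilon^2))$, where $g\in G$, the matrix $Y$ has zero diagonal, and $Y\ge-I$. Comparing diagonals shows that $g=I+O(\varepsilon^2)$. Hence $\varepsilon H_0=-tY+O(\varepsilon^2)$, and so $t\ge(n-1)\varepsilon-O(\varepsilon^2)$.
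\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Path weights}

Theorems~\ref{thm:torus} and~\ref{thm:network} have a common structure. In each there is a representation $\varrho$ of $SU(n)$ whose space is an orthogonal sum of at most $n$ blocks preserved by $G$. The skew-adjoint generator $B$ of $\varrho(e^{-isH_0})$ has off-diagonal blocks with $\|B_{yx}\|\le b\,c_{xy}$.

For the torus, $\varrho$ is the standard representation, the blocks are the coordinate axes, and $b=1$. For networks, $\varrho=\Ad$ and the blocks are the spaces $V_S$. Single-qubit terms preserve these spaces. A Pauli term on the qubits $k,l$ has a nonzero bracket with a Pauli string only if the two anticommute at exactly one site, say $l$. The bracket then keeps $l$ in the support and either adds or removes $k$. Since the coupling of $k$ and $l$ has operator norm at most $3J_{kl}$, we can take $b=6N$.

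In both cases the graph of nonzero rates is connected, so all path weights are positive. Let $\Theta(U)$ denote the infimum on the right side of the relevant theorem. Directly from~\eqref{eq:weight}, for $\lambda\ge1$ we have
\begin{equation}
\label{eq:scaling}
w_{\lambda T}(x,y)\ge\min\{1,\lambda w_T(x,y)\}.
\end{equation}

\begin{lemma}
\label{lem:weights}
Let $f$ be a positive function on the blocks such that $f(y)\ge w_T(x,y)f(x)$ for all $x,y$. Let $F$ act on the block $x$ as the scalar $f(x)$.
\begin{enumerate}
\item If $U\in\cR_t$, then $\|F^{-1}\varrho(U)F\|\le e^{bnt/(2T)}$.
\item If $\Theta(U)<T/\lambda$ with $\lambda\ge1$, then $\|F^{-1}\varrho(U)F\|\le1+n/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=f(x)/f(y)$ and $w=w_T(x,y)$, so that $w\le q\le1/w$. The Hermitian part of $F^{-1}BF$ has blocks $\frac12(q-q^{-1})B_{yx}$. Such a block vanishes if $x=y$, if $c_{xy}=0$ or if $Tc_{xy}\ge1$. Otherwise $|q-q^{-1}|\le1/(Tc_{xy})$, and the block has norm at most $b/(2T)$. So the Hermitian part has norm at most $bn/(2T)$. Since pulses commute with $F$, the first statement follows.

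The blocks of $F^{-1}\varrho(U)F-\varrho(U)$ are $(q-1)\varrho(U)_{yx}$. They vanish when $w=1$. When $w<1$, inequality~\eqref{eq:scaling} gives $\|\varrho(U)_{yx}\|\le w_{T/\lambda}(x,y)\le w/\lambda$, while $|q-1|\le1/w$. Every block thus has norm at most $1/\lambda$, which proves the second statement.
\end{proof}

This already gives the lower bounds in both theorems. Let $U\in\cR_t$ with $t>0$, and apply the first statement with $T=bnt$ and $f=w_T(x,\cdot)$. We obtain
$$
\|\varrho(U)_{yx}\|\le\min\{1,2w_T(x,y)\}\le w_{2T}(x,y).
$$
Hence $\Theta(U)\le2bn\,\tau(U)$. For networks, note also that $\Theta(\zeta U)=\Theta(U)$.

For the upper bounds we must estimate the semi-axes of the ellipsoid from below. We write $P_W$ for the orthogonal projection onto a subspace $W$.

\begin{lemma}
\label{lem:chain}
Let $W_0,\dots,W_r$, with $r\le n$, be nonzero subspaces of $\fsu(n)$ on which $\Sigma_{n^3T}$ acts as the scalars $\sigma_0,\dots,\sigma_r$. Suppose that $W_0\subset\fg$ and that $\|P_{W_i}(\ad H_0)P_{W_{i-1}}\|_\HS\ge c_i/n>0$ for $1\le i\le r$. Then
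$$
\sqrt{\sigma_r}\ge\frac1{3n}\prod_{i=1}^r\min\{1,Tc_i\}.
$$
\end{lemma}

\begin{proof}
If $W_{i-1}\subset\fl$, then $W_i$ is not orthogonal to $\fl$. Hence $\sigma_i>0$ and $W_i\subset\fl$. By induction, all the $W_i$ lie in $\fl$.

Put $Q=\Sigma_{n^3T}$. Lemma~\ref{lem:identity} gives $\sigma_0\ge n^{-2}$ and $\delta(Q)\le1/(n^2T)$. With $q_i=(\sigma_{i-1}/\sigma_i)^{1/2}$ we have
$$
P_{W_i}(A_Q+A_Q^\top)P_{W_{i-1}}=(q_i-q_i^{-1})\,P_{W_i}AP_{W_{i-1}}.
$$
Therefore
$$
q_i\le1+\frac1{nTc_i}\le\Big(1+\frac1n\Big)\max\Big\{1,\frac1{Tc_i}\Big\}.
$$
Multiplying these inequalities proves the lemma.
\end{proof}

\subsection{A generic single control}

We complete the proof of Theorem~\ref{thm:torus}. Let $W_{jk}$ be the plane of Hermitian matrices supported on the entries $(j,k)$ and $(k,j)$, where $j\neq k$. These planes are nontrivial, pairwise inequivalent irreducible representations of $G$. Hence $\Sigma_{n^3T}$ is scalar on each of them and preserves $\fg$.

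For distinct $j,k,l$, the block of $\ad H_0$ from $W_{jk}$ to $W_{jl}$ has Hilbert--Schmidt norm $\sqrt2\,c_{kl}$. The block from $\fg$ to $W_{jk}$ has Hilbert--Schmidt norm $2c_{jk}$. So its restriction to some eigenline of $\Sigma_{n^3T}$ in $\fg$ has norm at least $c_{jk}/n$.

The weight $w_T(j,k)$ is attained on a simple path $j,v_1,\dots,v_r=k$. Apply Lemma~\ref{lem:chain} to a suitable eigenline followed by $W_{jv_1},\dots,W_{jv_r}$. It shows that the semi-axes of $\cE_{n^3T}$ in $W_{jk}$ are at least $w_T(j,k)/(3n)$. Those in $\fg$ are at least $1/n$ by Lemma~\ref{lem:identity}. Theorem~\ref{thm:main} now gives, for $K\in\fsu(n)$ and $M\ge0$,
\begin{equation}
\label{eq:torus_upper}
|K_{jk}|\le Mw_T(j,k)\ \text{ for all }j,k\quad\Longrightarrow\quad\tau(e^{-iK})\lesssim(1+M)T.
\end{equation}

Let $T>\Theta(U)$ and $\lambda=100n^2$. Call the connected components of the graph $\{c_{jk}\ge1/(\lambda T)\}$ \emph{clusters}. Entries of $U$ between different clusters are at most $1/\lambda$ in modulus. So $U$ is within $n/\lambda$ of its block diagonal part, and within $2n/\lambda$ of the unitary polar factor of that part. Absorbing a scalar phase into this factor, we can write
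$$
U=e^{-iL}e^{-iK},\qquad K,L\in\fsu(n),\quad\|K\|\le1,\quad\|L\|\le2\pi,
$$
with $L$ block diagonal. Inside a cluster $w_{\lambda T}=1$, so~\eqref{eq:torus_upper} gives $\tau(e^{\pm iL})\lesssim T$.

It remains to produce $e^{-iK}=e^{iL}U$. Put $T_1=Cn^CT$ with $C$ large, fix $k$, and let $F$ correspond to $f=w_{T_1}(k,\cdot)$. Apply Lemma~\ref{lem:weights} at the scale $T_1$, using its first statement for $e^{iL}$ and its second for $U$. This gives $\|F^{-1}e^{-iK}F\|\le e^{1/(300n)}$. By Lemma~\ref{lem:log}, $\|F^{-1}KF\|\le C$, and hence $|K_{jk}|\le Cw_{T_1}(j,k)$. Since $k$ was arbitrary, \eqref{eq:torus_upper} gives $\tau(e^{-iK})\lesssim T$. Thus $\tau(U)\lesssim T$.\qed

\subsection{Qubit networks with local pulses}

We complete the proof of Theorem~\ref{thm:network}. The spaces $V_S$ are nontrivial, pairwise inequivalent irreducible representations of $G$, and $\fg$ is the sum of those with $|S|=1$. Hence $V_0=\{0\}$, and every $\Sigma_T$ is scalar on each $V_S$.

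Let $l\in S$ and $k\notin S$. Distinct Pauli terms of $H_0$ send a given Pauli string to multiples of distinct strings. Summing over the three choices of the Pauli matrix at $l$, we find
$$
\|P_{S\cup\{k\}}(\ad H_0)P_S\|_\HS^2\ge8J_{kl}^2.
$$
The reverse block has the same norm. Put $w_T(S)=\max_jw_T(\{j\},S)$. By Lemma~\ref{lem:chain}, applied along an optimal simple path, the semi-axes of $\cE_{n^3T}$ in $V_S$ are at least $w_T(S)/(3n)$. In particular $\fl=\fsu(n)$. Theorem~\ref{thm:main} gives
\begin{equation}
\label{eq:network_upper}
|P_SK|\le Mw_T(S)\ \text{ for all }S\quad\Longrightarrow\quad\tau(e^{-iK})\lesssim(1+M)T.
\end{equation}
The function $f(S)=w_T(S)$ satisfies the hypothesis of Lemma~\ref{lem:weights}. Let $F_T$ be the corresponding map, which is the identity on $\fg$. For $\|K\|\le1$, Lemma~\ref{lem:generator} with $Q=F_T^2$ gives
\begin{equation}
\label{eq:network_lower}
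\|F_T^{-1}\Ad_{e^{-iK}}F_T\|\le e^{1/(300d)}\quad\Longrightarrow\quad|P_SK|\le Cn^{5/2}w_T(S)\ \text{ for all }S.
\end{equation}

Let $T>\Theta(U)$ and $\lambda=100n^2$. The clusters are now the components of the graph $\{J_{kl}\ge1/(\lambda T)\}$ on the qubits. If $S$ lies in a cluster $\gamma$ and $S'$ does not lie in $\gamma$, then $w_T(S,S')\le1/\lambda$. We claim that $U$ is therefore close to a tensor product over the clusters.

Give matrices the normalized norm $\|Z\|_2=(\Tr Z^\dagger Z/n)^{1/2}$. Then $U$ is a unit vector in the tensor product of the matrix spaces of the clusters. Let $\rho_\gamma$ be its reduced density matrix on the factor $\gamma$, and let $E_\gamma$ be the orthogonal projection onto operators acting only on $\gamma$. The Pauli coefficients of $\rho_\gamma$ are the numbers $\Tr(Z'UZU^\dagger)/n$, where $Z,Z'$ run over the Pauli strings on $\gamma$, the identity included. Hence
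$$
\Tr\rho_\gamma^2=4^{-|\gamma|}\sum_Z\|E_\gamma(UZU^\dagger)\|_2^2\ge1-\frac n{\lambda^2}.
$$
So $\rho_\gamma$ has an eigenvalue at least $1-n/\lambda^2$. Project every tensor factor onto a corresponding eigenvector. These projections commute, and they turn $U$ into a tensor product $U'$ with $\|U-U'\|_2^2\le Nn/\lambda^2$. Thus $\|U-U'\|\le n^2/\lambda=1/100$. The unitary polar factor of $U'$ is again a tensor product, and it is within $1/50$ of $U$. This proves the claim.

Consequently there is a phase $\zeta$ such that
$$
\zeta U=e^{-iL}e^{-iK},\qquad K,L\in\fsu(n),\quad\|K\|\le1,\quad\|L\|\le2\pi N,
$$
where $L$ is a sum of terms that each act on a single cluster. Taking determinants gives $\zeta^n=1$. Since $w_{\lambda T}(S)=1$ for every $S$ inside a cluster, \eqref{eq:network_upper} gives $\tau(e^{\pm iL})\lesssim T$.

Put $T_1=Cn^CT$ with $C$ large. Applying the two statements of Lemma~\ref{lem:weights} to $e^{iL}$ and to $U$, we see that the premise of~\eqref{eq:network_lower} holds at the scale $T_1$. Then~\eqref{eq:network_upper} gives $\tau(e^{-iK})\lesssim T$. Hence $\tau(\zeta U)\lesssim T$.\qed

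\begin{proof}[Proof of Corollary~\ref{cor:identical}]
We first show that a shortest path of nonzero rates from a singleton to $S$ has $\dep(S)$ steps. The qubits visited by such a path form a connected set containing $S$. So the path makes at least $s(S)-1$ additions and at least $s(S)-|S|$ removals. Conversely, take a tree with $s(S)$ vertices that contains $S$, and root it in $S$. Add all its vertices starting from the root. Then remove those outside $S$, deepest first, so that the parent of each removed vertex is still present. It follows that $w_T(S)=\min\{1,TJ\}^{\dep(S)}$.

Let $\kappa\le1$ be the maximum in the statement. If $\kappa=0$, then $K\in\fg$ and both sides vanish. Otherwise, \eqref{eq:network_upper} with $T=\kappa/J$ and $M=\sqrt n$ gives $\tau(e^{-iK})\lesssim\kappa/J$.

For the other direction, let $e^{-iK}\in\cR_t$ with $t>0$, and put $T=150\,bnd\,t$. Lemma~\ref{lem:weights} and~\eqref{eq:network_lower} give $|P_SK|/\sqrt n\le Cn^2(TJ)^{\dep(S)}$. Since $\dep(S)\ge1$ for $|S|\ge2$, we conclude that $\kappa\lesssim tJ$.
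\end{proof}

\section*{Appendix A: Proofs of Lemmas~\ref{lem:polygrowth}, \ref{lem:casimir} and~\ref{lem:log}}

\begin{proof}[Proof of Lemma~\ref{lem:polygrowth}]
The idea is to shrink the gaps in the spectrum of $\log Q$. Let $e^{2x_1}\le\dots\le e^{2x_d}$ be the eigenvalues of $Q$. In an orthonormal eigenbasis,
$$
\delta(Q)^2=4\sum_{j,k}A_{jk}^2\sinh^2(x_j-x_k).
$$
Given $\lambda\ge1$, define $x'_d=x_d$ and $x'_{j+1}-x'_j=(x_{j+1}-x_j-\log\lambda)_+$. Let $Q'$ have the same eigenvectors as $Q$, with eigenvalues $e^{2x'_j}$. Equal eigenvalues remain equal, so $Q'$ is a function of $Q$ and is invariant.

We have $x_j\le x'_j\le x_j+d\log\lambda$. Therefore
$$
|Y|_{Q'}\le|Y|_Q\le\lambda^d|Y|_{Q'}.
$$
We also have $|x'_j-x'_k|\le(|x_j-x_k|-\log\lambda)_+$. Since $\sinh\big((x-\log\lambda)_+\big)\le\lambda^{-1}\sinh x$ for $x\ge0$, it follows that $\delta(Q')\le\delta(Q)/\lambda$. Applying~\eqref{eq:expgrowth} to $Q'$, with $\ell(U)$ in place of $t$, we get
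$$
|\Ad_UY|_Q\le\lambda^d\,e^{\delta(Q)\ell(U)/(2\lambda)}\,|Y|_Q.
$$
Now choose $\lambda=1+\delta(Q)\ell(U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:casimir}]
We first show that $\fg$ is spanned by matrices whose eigenvalues are integers in $[-n,n]$. The semisimple part of $\fg$ is spanned by the $G$-conjugates of the coroots. A coroot is the diagonal element of an $\mathfrak{sl}_2$-triple, so its eigenvalues on $\C^n$ are integers of modulus at most $n-1$. By~\eqref{eq:hyp}, the centre of $\fg$ equals $V_0$. It is spanned by the matrices $nE-(\Tr E)I$, where $E$ runs over the orthogonal projections that commute with $G$. These matrices also have the required eigenvalues.

Let $W\subset V_0^\perp$ be an irreducible subrepresentation. The symmetric operator $\Omega$ commutes with $G$, so it acts on $W$ as a scalar. Since $G$ is connected, some $X$ in our spanning set acts nontrivially on $W$. The eigenvalues of $\ad X$ lie in $i\mathbb Z$, so $-(\ad X)^2$ has an eigenvalue at least $1$ on $W$. Completing $X/|X|$ to an orthonormal basis of $\fg$ shows that $\Omega\ge-(\ad X)^2/|X|^2$. Finally, $|X|^2\le n^3$.
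\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
In a Schur basis, $W=\Delta+E$, where $\Delta$ is diagonal and unitary and $E$ is strictly upper triangular. Then
$$
\|E\|_\HS^2=\|W\|_\HS^2-k\le k\big(e^{1/(150k)}-1\big)\le\frac1{100}.
$$
Let $\Gamma$ be the boundary of the $\frac12$-neighbourhood of the arc. This neighbourhood stays at a positive distance from $(-\infty,0]$. For $z\in\Gamma$ we have $\|(z-\Delta)^{-1}\|\le2$, and hence $\|(z-W)^{-1}\|\le\frac52$. The claim follows from the formula
$$
\log W=\frac1{2\pi i}\oint_\Gamma\log z\,(z-W)^{-1}\,dz.
$$
\end{proof}

\end{document}
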